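\documentclass[11pt]{article}

\usepackage{amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\trans}{^{\mathrm{\scriptscriptstyle T}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{cov}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{A Short Proof of the Limit Theorem for Joint Estimation of
Variance and Range in Geostatistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a Gaussian process with Mat\'ern covariance is observed on a bounded
domain in at most three dimensions, its variance and range cannot be estimated
consistently, but a combination of them, the microergodic parameter, can.
Kaufman and Shaby proved that maximizing the likelihood over both variance and
range gives a strongly consistent and asymptotically normal estimator of this
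parameter. Their proof rests on two earlier limit theorems for a fixed,
incorrect range. We give a short, self-contained proof that uses neither these
theorems nor the equivalence of Gaussian measures. The effect of estimating
the range is bounded by a nonnegative quadratic form, so it is enough to
control an expectation, and this is done with one application of the
Cauchy--Schwarz inequality in the frequency domain. The argument applies to
arbitrary designs, nested or not, and shows that with $n$ observations the
effect is at most of order $n^{-2/3}$.
\end{abstract}

\section{Introduction}

Spatial data are commonly modelled by a stationary Gaussian process whose
covariance parameters are fitted by maximum likelihood. If observations
accumulate within a fixed region, they become ever more strongly dependent,
and standard likelihood theory does not apply. Much of what is known in this
fixed-domain setting concerns the Mat\'ern model \citep{Stein1999}, in which
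\begin{equation}
\label{eqn:matern}
\Cov\{Z(s),Z(t)\}=\sigma^2K(s-t;\rho,\nu),\qquad
K(x;\rho,\nu)=\frac{(\|x\|/\rho)^\nu}{\Gamma(\nu)2^{\nu-1}}\,
\mathcal{K}_\nu(\|x\|/\rho),
\end{equation}
for $s,t\in\Re^d$. Here $\sigma^2$ is the variance, $\rho$ the range, $\nu$
the smoothness, and $\mathcal{K}_\nu$ the modified Bessel function of the
second kind.

\citet{Zhang2004} shows that, for $d\le3$ and given $\nu$, models sharing the
microergodic parameter $c=\sigma^2/\rho^{2\nu}$ induce equivalent Gaussian
measures on bounded domains. From this he deduces that the maximum likelihood
estimator of $c$ is strongly consistent when $\rho$ is held at an arbitrary
value. Asymptotic normality of that estimator is due to \citet{Du2009} for
$d=1$ and to \citet{Wang2011} for $d\le3$, by a detailed spectral comparison
of the true and working covariance matrices. \citet[][Theorem~2]{Kaufman2013}
extend both results to a range estimated over a compact interval, which
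\citet{Ying1991} had done for $d=1$ and $\nu=1/2$. They observe that the
estimator is monotone in $\rho$ and apply the theorems of Zhang and of Wang
and Loh at the two ends of the interval. This deduction is brief, and nearly
all of the work lies in the two theorems cited.

Later treatments aim at greater generality. \citet{Li2022} combines
monotonicity with a refinement of the analysis of Wang and Loh to allow
regression terms and a slowly expanding interval for the range.
\citet{Simas2026} study joint estimation of scale and smoothness on regular
grids. \citet{Castruccio2026} recovers the limiting distribution of Kaufman
and Shaby, for any design, within a general theory of efficient estimation.

Our purpose is to prove the theorem of Kaufman and Shaby from first
principles, as simply as we can. We keep their idea of monotonicity, which we
rederive, but use it differently. It makes the gap between the estimators at
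the two endpoints a nonnegative Gaussian quadratic form, and such a form is
small whenever its mean is small. No limit theorem under an incorrect range is
then needed, only a bound on the bias. That bound follows from the fact that
no design in a bounded domain can give much weight to any one frequency.
Consistency and asymptotic normality come from the same estimate, and the
fixed-range theorems are obtained as special cases.

\section{Asymptotic Theory for Estimation}

\subsection{Preliminaries}

Let $D\subset\Re^d$ be bounded and let $\nu>0$ be known. The process $Z$ is
Gaussian with mean zero and covariance \eqref{eqn:matern}. Its true parameters
are $\sigma_0^2>0$ and $\rho_0>0$, and we write
$c_0=\sigma_0^2/\rho_0^{2\nu}$. All probabilities and expectations refer to
this true model. The data are $Z_n=\{Z(s_1),\ldots,Z(s_n)\}\trans$, where the
design $S_n=\{s_1,\ldots,s_n\}$ consists of $n$ distinct points of $D$. The
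points may depend on $n$.

With $\Gamma_n(\rho)=\{K(s_j-s_k;\rho,\nu)\}_{j,k}$, the likelihood is
\begin{equation}
\label{eqn:likelihood}
\mathcal{L}_n(\sigma^2,\rho)=(2\pi\sigma^2)^{-n/2}|\Gamma_n(\rho)|^{-1/2}
\exp\{-Z_n\trans\Gamma_n(\rho)^{-1}Z_n/(2\sigma^2)\}.
\end{equation}
For given $\rho$ it is largest at $\sigma^2=Z_n\trans\Gamma_n(\rho)^{-1}Z_n/n$.
Put $\Sigma_\rho=\rho^{2\nu}\Gamma_n(\rho)$, suppressing $n$ in the notation.
Then $Z_n\sim N(0,c_0\Sigma_{\rho_0})$, and the estimator of $c$ corresponding
to $\rho$ is
\begin{equation}
\label{eqn:chat}
\hat c_n(\rho)=Z_n\trans\Sigma_\rho^{-1}Z_n/n.
\end{equation}

The only property of the Mat\'ern model that we use is the formula for its
spectral density \citep[][Chapter~2]{Stein1999}. Let $\beta=\nu+d/2$, let
$v(\omega)$ be the column vector with entries $\exp(\ii\omega\trans s_j)$
$(j=1,\ldots,n)$, and let $*$ denote conjugate transpose. The formula says
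that
\begin{equation}
\label{eqn:spectral}
\Sigma_\rho=\int v(\omega)v(\omega)^*f_\rho(\omega)\dd\omega,\qquad
f_\rho(\omega)=\frac{\Gamma(\beta)}{\pi^{d/2}\Gamma(\nu)}
(\rho^{-2}+\|\omega\|^2)^{-\beta},
\end{equation}
where unmarked integrals are over $\Re^d$. In particular
$a^*\Sigma_\rho a=\int|a^*v(\omega)|^2f_\rho(\omega)\dd\omega$ for every
complex vector $a$. The entries of $v$ are linearly independent functions, so
$\Sigma_\rho$ is positive definite.

\subsection{Bias Under a Fixed Range Parameter}

Define the positive function
\[
h_\rho(\omega)=f_\rho(\omega)\,v(\omega)^*\Sigma_\rho^{-1}v(\omega).
\]
Multiplying the representations \eqref{eqn:spectral} of $\Sigma_\rho$ and
$\Sigma_{\rho_0}$ by $\Sigma_\rho^{-1}$ and taking traces gives
\begin{equation}
\label{eqn:trace}
n=\int h_\rho(\omega)\dd\omega,\qquad
\tr(\Sigma_\rho^{-1}\Sigma_{\rho_0})
=\int h_\rho(\omega)\frac{f_{\rho_0}(\omega)}{f_\rho(\omega)}\dd\omega.
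\end{equation}
By \eqref{eqn:chat}, $E\{\hat c_n(\rho)\}=c_0\tr(\Sigma_\rho^{-1}\Sigma_{\rho_0})/n$.
Thus $E\{\hat c_n(\rho)\}/c_0$ is the average of $f_{\rho_0}/f_\rho$ under the
probability density $h_\rho/n$. This ratio tends to one at high frequencies,
and the following lemma forces most of the probability to lie there.

\begin{lemma}
\label{lem:leverage}
In any dimension and for any $\rho>0$, there is a constant $M$, depending only
on $D$, $\nu$ and $\rho$, such that $h_\rho(\omega)\le M$ for all $\omega$,
all $n$ and all designs $S_n\subseteq D$.
\end{lemma}

\begin{proof}
Since $D$ is bounded, some infinitely differentiable function of compact
support equals one on $D$. By Fourier inversion this function can be written
as $s\mapsto\int\exp(\ii u\trans s)\phi(u)\dd u$, where $\phi$ is bounded and
decays faster than every power of $\|u\|$. As each $s_j$ lies in $D$,
\[
v(\omega)=\int v(\omega+u)\phi(u)\dd u.
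\]
Fix $\omega$, and set $a=\Sigma_\rho^{-1}v(\omega)$ and
$q=a^*v(\omega)=a^*\Sigma_\rho a>0$. By the Cauchy--Schwarz inequality,
\[
q^2=\left|\int a^*v(\omega+u)\phi(u)\dd u\right|^2
\le\int|a^*v(\omega+u)|^2f_\rho(\omega+u)\dd u
\int\frac{|\phi(u)|^2}{f_\rho(\omega+u)}\dd u.
\]
The first integral on the right is $a^*\Sigma_\rho a=q$. Therefore
\[
h_\rho(\omega)=qf_\rho(\omega)
\le\int|\phi(u)|^2\frac{f_\rho(\omega)}{f_\rho(\omega+u)}\dd u
\le\int|\phi(u)|^2(1+\rho\|u\|)^{2\beta}\dd u,
\]
where the last step uses the triangle inequality in $\Re^{d+1}$:
\[
(\rho^{-2}+\|\omega+u\|^2)^{1/2}
\le(\rho^{-2}+\|\omega\|^2)^{1/2}+\|u\|
\le(\rho^{-2}+\|\omega\|^2)^{1/2}(1+\rho\|u\|).
\]
We may take $M=\int|\phi(u)|^2(1+\rho\|u\|)^{2\beta}\dd u$, which is finite.
\end{proof}

\begin{lemma}
\label{lem:bias}
If $d\le3$, then $E\{\hat c_n(\rho)\}=c_0+O(n^{-2/3})$ for each fixed
$\rho>0$, uniformly over designs $S_n\subseteq D$.
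\end{lemma}

\begin{proof}
The function
\[
\frac{f_{\rho_0}(\omega)}{f_\rho(\omega)}-1
=\left(1+\frac{\rho^{-2}-\rho_0^{-2}}{\rho_0^{-2}+\|\omega\|^2}\right)^{\beta}-1
\]
is continuous and is $O(\|\omega\|^{-2})$ at infinity. Its absolute value is
therefore at most $C/(1+\|\omega\|^2)$, with $C$ depending only on $\rho$,
$\rho_0$ and $\beta$. For $d\le3$ we have $r^{d-1}\le1+r^2$, so in polar
coordinates the integral of $1/(1+\|\omega\|^2)$ over the ball
$\|\omega\|\le R$ is at most $4\pi R$. Using $h_\rho\le M$ inside this ball and
$\int h_\rho=n$ outside it, we obtain from \eqref{eqn:trace} that
\begin{equation}
\label{eqn:split}
\left|\frac{E\{\hat c_n(\rho)\}}{c_0}-1\right|
\le\frac{C}{n}\int\frac{h_\rho(\omega)}{1+\|\omega\|^2}\dd\omega
\le C\left(\frac{4\pi MR}{n}+\frac{1}{R^2}\right).
\end{equation}
Now take $R=n^{1/3}$.
\end{proof}

The devices in these two proofs come from other fields. The function $h_\rho$
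is the ridge leverage function of \citet{Avron2017} with the ridge set to
zero. Those authors bound it for the Gaussian kernel by spreading a single
frequency over its neighbours, as we do in Lemma~\ref{lem:leverage}. The bound
on $f_\rho(\omega)/f_\rho(\omega+u)$ is a form of Peetre's inequality. Playing
a pointwise bound in the frequency domain against a total mass of $n$, as in
Lemma~\ref{lem:bias}, is the method used by \citet{LiYau1983} for eigenvalues
of the Laplacian. In the present setting, \citet[][Proposition~5.1]{Karvonen2021}
bounds the same trace for arbitrary designs, to within constant factors.

\subsection{Joint Estimation of Covariance Parameters}

We can now prove Theorem~2 of \citet{Kaufman2013}. Their statement takes the
designs to be nested, an assumption that we can omit.

\begin{theorem}
\label{thm:main}
Let $d\le3$ and, for each $n$, let $S_n$ be any set of $n$ distinct points in
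$D$. Assume that $\rho_0\in[\rho_L,\rho_U]$, where $0<\rho_L<\rho_U<\infty$.
If the estimator $(\hat\sigma_n^2,\hat\rho_n)$ is a maximizer of
\eqref{eqn:likelihood} on $(0,\infty)\times[\rho_L,\rho_U]$, then as
$n\to\infty$,
\begin{enumerate}
\item $\hat\sigma_n^2/\hat\rho_n^{2\nu}\to c_0$ almost surely, and
\item $n^{1/2}(\hat\sigma_n^2/\hat\rho_n^{2\nu}-c_0)\to N(0,2c_0^2)$ in
distribution.
\end{enumerate}
\end{theorem}

\begin{proof}
We compare $\hat\sigma_n^2/\hat\rho_n^{2\nu}=\hat c_n(\hat\rho_n)$ with
$\hat c_n(\rho_0)$, which is distributed as $c_0\chi^2_n/n$. Both conclusions
hold for $\hat c_n(\rho_0)$. The second is the classical central limit
theorem, and the first holds because
$E[\{\hat c_n(\rho_0)-c_0\}^4]=12c_0^4(n+4)/n^3$ is summable.

Since $f_\rho(\omega)$ increases with $\rho$, so does $\Sigma_\rho$ in the
positive semidefinite order, by \eqref{eqn:spectral}. Inversion of positive
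definite matrices reverses this order, so $\hat c_n(\rho)$ is nonincreasing in
$\rho$ for every data vector. Hence
\begin{equation}
\label{eqn:gap}
|\hat c_n(\hat\rho_n)-\hat c_n(\rho_0)|\le W_n,\qquad
W_n=\hat c_n(\rho_L)-\hat c_n(\rho_U).
\end{equation}
As a nonnegative quadratic form in a centred Gaussian vector, $W_n$ can be
written as $\sum_j\lambda_j\xi_j^2$, with constants $\lambda_j\ge0$ and
independent standard normal variables $\xi_j$. Because
$E(\xi_j^2\xi_k^2)\le3$, Lemma~\ref{lem:bias} at $\rho_L$ and $\rho_U$ gives
\begin{equation}
\label{eqn:second}
E(W_n^2)\le3\Big(\sum_j\lambda_j\Big)^2=3\{E(W_n)\}^2=O(n^{-4/3}).
\end{equation}
Thus $\sum_nE(W_n^2)<\infty$, so $W_n\to0$ almost surely, which proves part~1.
Also $nE(W_n^2)\to0$, so $n^{1/2}W_n\to0$ in probability, and part~2 follows
from Slutsky's theorem.
\end{proof}

As in the original proof, all that is used about $\hat\rho_n$ is that it lies
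in $[\rho_L,\rho_U]$. Taking it to be a constant $\rho_1$, and choosing the
interval to contain $\rho_0$ and $\rho_1$, yields the fixed-range results of
\citet{Zhang2004} and \citet{Wang2011} that Kaufman and Shaby take as their
starting point.

The proof also gives a rate. By \eqref{eqn:gap} and \eqref{eqn:second}, the
root mean squared difference between the joint estimator and the estimator
that knows the true range is $O(n^{-2/3})$, uniformly over designs. For
comparison, \citet[][Lemma~1]{Li2022} obtains a bound of order $n^{-1/2-\tau}$
for some $\tau>0$, with high probability, in a more general model.

\section{Discussion}

The restriction to $d\le3$ enters only through the integral over the ball in
\eqref{eqn:split}. For $d\ge4$ that integral is $O(R^{d-2})$, and the choice
$R=n^{1/d}$ gives $E(W_n)=O(n^{-2/d})$. Minkowski's inequality then gives
$E(W_n^d)\le E(\xi_1^{2d})\{E(W_n)\}^d=O(n^{-2})$, which is summable. Part~1
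of Theorem~\ref{thm:main} therefore holds in every dimension. The argument for
part~2 requires the bias to be of smaller order than $n^{-1/2}$, and our bound
ceases to provide this at $d=4$.

The constant in Lemma~\ref{lem:bias} is free of the design, but it depends on
the domain, the smoothness, and the true and working ranges, and it can be
large. There is thus no conflict with the simulations of \citet{Kaufman2013},
in which fixing the range at a wrong value produces substantial bias even with
$1600$ observations.

Like the theorem it proves, our argument assumes a known mean, a known
smoothness and no measurement error. We have not considered the companion
results of Kaufman and Shaby on tapered likelihoods and on prediction.

\begin{thebibliography}{12}

\bibitem[{Avron et~al.(2017)}]{Avron2017}
\textsc{Avron, H.}, \textsc{Kapralov, M.}, \textsc{Musco, C.},
\textsc{Musco, C.}, \textsc{Velingker, A.} \& \textsc{Zandieh, A.} (2017).
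\newblock Random Fourier features for kernel ridge regression: approximation
bounds and statistical guarantees.
\newblock \textit{Proc. Mach. Learn. Res.} \textbf{70}, 253--262.
Extended version, arXiv:1804.09893.

\bibitem[{Castruccio(2026)}]{Castruccio2026}
\textsc{Castruccio, S.} (2026).
\newblock Efficient estimation for Gaussian fields under infill asymptotics: a
unified theory.
\newblock arXiv:2612.19977.

\bibitem[{Du et~al.(2009)}]{Du2009}
\textsc{Du, J.}, \textsc{Zhang, H.} \& \textsc{Mandrekar, V.~S.} (2009).
\newblock Fixed-domain asymptotic properties of tapered maximum likelihood
estimators.
\newblock \textit{Ann. Statist.} \textbf{37}, 3330--3361.

\bibitem[{Karvonen(2021)}]{Karvonen2021}
\textsc{Karvonen, T.} (2021).
\newblock Estimation of the scale parameter for a misspecified Gaussian
process model.
\newblock arXiv:2110.02810, version of December 2021.

\bibitem[{Kaufman \& Shaby(2013)}]{Kaufman2013}
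\textsc{Kaufman, C.~G.} \& \textsc{Shaby, B.~A.} (2013).
\newblock The role of the range parameter for estimation and prediction in
geostatistics.
\newblock \textit{Biometrika} \textbf{100}, 473--484. arXiv:1108.1851.

\bibitem[{Li(2022)}]{Li2022}
\textsc{Li, C.} (2022).
\newblock Bayesian fixed-domain asymptotics for covariance parameters in a
Gaussian process model.
\newblock \textit{Ann. Statist.} \textbf{50}, 3334--3363. arXiv:2010.02126.

\bibitem[{Li \& Yau(1983)}]{LiYau1983}
\textsc{Li, P.} \& \textsc{Yau, S.-T.} (1983).
\newblock On the Schr\"odinger equation and the eigenvalue problem.
\newblock \textit{Commun. Math. Phys.} \textbf{88}, 309--318.

\bibitem[{Simas \& Wallin(2026)}]{Simas2026}
\textsc{Simas, A.~B.} \& \textsc{Wallin, J.} (2026).
\newblock Local asymptotic normality for spectral-tail likelihoods under
fixed-domain sampling.
\newblock arXiv:2610.09105.

\bibitem[{Stein(1999)}]{Stein1999}
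\textsc{Stein, M.~L.} (1999).
\newblock \textit{Interpolation of Spatial Data: Some Theory for Kriging}.
\newblock New York: Springer.

\bibitem[{Wang \& Loh(2011)}]{Wang2011}
\textsc{Wang, D.} \& \textsc{Loh, W.-L.} (2011).
\newblock On fixed-domain asymptotics and covariance tapering in Gaussian
random field models.
\newblock \textit{Electron. J. Statist.} \textbf{5}, 238--269.

\bibitem[{Ying(1991)}]{Ying1991}
\textsc{Ying, Z.} (1991).
\newblock Asymptotic properties of a maximum likelihood estimator with data
from a Gaussian process.
\newblock \textit{J. Multivariate Anal.} \textbf{36}, 280--296.

\bibitem[{Zhang(2004)}]{Zhang2004}
\textsc{Zhang, H.} (2004).
\newblock Inconsistent estimation and asymptotically equal interpolations in
model-based geostatistics.
\newblock \textit{J. Am. Statist. Assoc.} \textbf{99}, 250--261.

\end{thebibliography}

\end{document}
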